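# Mixed-Monotone Invariant Boxes Are Asymptotically Exact for Sparse Random Networks of Damped or Monotone Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium of the embedding system of a mixed-monotone system gives a robustly forward invariant box, which can be far larger than the set of reachable states. We show that this gap disappears in typical large sparse networks. The networks have $n$ independently drawn nodes with bounded states, a common rest point, bounded in-degree, random directed links, and a separate bounded disturbance at each node. The nodes are either all scalar and self-damped, with arbitrary Lipschitz couplings, or all cooperative subsystems, with activating and inhibiting inputs. Take the smallest equilibrium box containing the rest point, and raise the disturbance bound by any fixed amount. For all but countably many link densities there is then a $c>0$ such that, with high probability, the projection of the box onto any $n^c$ prescribed coordinates of distinct nodes is entirely reachable. The time horizon is infinite, and no contraction or small-gain condition is assumed. For all but countably many disturbance bounds we also obtain the limiting law of the true reachable intervals. In contrast, approximating these intervals is NP-hard for worst-case networks of the second class.

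## I. Introduction

A robustly forward invariant set certifies that a disturbed system stays safe for all time. Abate and Coogan [1] showed how to find such a set without first guessing a candidate. They embed the dynamics in a deterministic monotone system of twice the dimension, whose ordered equilibria are invariant boxes. The method scales to very large systems, but it does not say how much of the box can be reached.

For monotone systems with globally stable extreme equilibria, the box is the best possible [1, Cor. 2]. In general it can be arbitrarily conservative, even with the tight decomposition function of [2]. Later work reduces the loss by changing coordinates [3] or by adding redundant states [4], [5].

One might expect the loss to grow with the size of the system. Our main result, Theorem 2, is that it vanishes on typical large sparse networks. Each of the $n$ nodes has $q$ input ports, and each port reads a uniformly chosen node with probability $p$. The node dynamics are drawn independently from one of two classes:

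- scalar self-damped systems with arbitrary nonlinear couplings;
- monotone subsystems, as in [6], [7], with inputs of either sign.

Let $R(a)$ be the set reachable from the rest point under additive disturbances bounded by $a$ at every node. This is the smallest robustly forward invariant set containing that point. Let $B(a)$ be the smallest equilibrium box containing it. For all but countably many $p$ and all admissible $a<b$, we prove that with high probability

$$\pi_S R(a)\subseteq \pi_S B(a)\subseteq \pi_S R(b).$$

Here $\pi_S$ projects onto any prescribed set of at most $n^c$ coordinates of distinct nodes, and $c>0$ does not depend on $n$. Positive and negative feedback loops may be mixed freely, and the rest point may be unstable. To our knowledge, no exactness result was known for such networks.

Two facts make this plausible. Sparse random networks are locally trees, and interval evaluation is exact when each variable occurs once [8]. These facts concern only a limited number of propagation steps. The equilibrium accounts for feedback paths of every length, and a few nodes can start a cascade through the whole network.

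Our second contribution, Theorem 1, shows that late cascades die out. The limiting recursion on a tree is known as density evolution [9], and comparisons with the finite graph have a long history:

- Riordan [10] treated the $k$-core, using edge deletion to gain robustness at continuity points of the density.
- Detering, Meyer-Brandis and Panagiotou [11] treated directed bootstrap percolation.
- Amini and Wu [12] obtain local limits of monotone network equilibria when the iterations from below and above coalesce.
- Cooley, Lee and Ravelomanana [13] prove that finite-alphabet message passing on undirected random graphs is local, provided that its limit on the tree is stable.

The last work is the closest. We follow its plan of conditioning on early messages and treating later changes as a subcritical cascade. We show that, for monotone iterations on our directed networks, stability is automatic at all but finitely many densities, and we obtain polynomial error bounds.

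Our third contribution concerns attractive sets and the role of randomness. For the same node classes, the corners of every equilibrium box can be held approximately, at a typical node, for a time of order $\log n$. For worst-case networks, even very tree-like ones, the reachable intervals are NP-hard to approximate.

In summary, for the two node classes above, (a) the equilibrium box is asymptotically exact on sparse random directed networks, outside countably many densities; (b) the true reachable intervals have a limiting law, outside countably many densities and disturbance bounds; and (c) local tree-likeness alone does not give exactness.

## II. Notation

We write $|\cdot|$ for the maximum norm, $\preceq$ for the componentwise order, and $\mathbf 1$ for the all-ones vector. A *box* is a set $I=[\underline I,\overline I]=\{x:\underline I\preceq x\preceq \overline I\}$. Its $k$th upper face is $\{x\in I:x_k=\overline I_k\}$, and lower faces are defined likewise. The sum of its side lengths is $\operatorname{len}I$.

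Let $Q=[-1,1]^m$, and let $\mathcal B$ be the set of boxes in $Q$ that contain $0$, ordered by inclusion.

For measures on a finite set, $\|\cdot\|$ is the $\ell^1$ norm, $\delta_0$ is the point mass at $0$, and $\langle\mu,\psi\rangle=\sum_y\mu(y)\psi(y)$. Constants $C$ and $c$ are positive, may change from line to line, and do not depend on $n$. We write $\tilde O(z)$ for a quantity bounded by $C(\log n)^Cz$.

## III. Preliminaries on Mixed-Monotone Networks

Fix integers $m,q\ge1$ and constants $\Lambda,\bar a>0$.

**Definition 1.** A *node function* is a $\Lambda$-Lipschitz map $f:Q\times Q^{q+1}\to\mathbb R^m$, written $f(x,u)$ with $u=(u_0,\dots,u_q)$, such that

$$f(0,0)=0,\qquad \pm f_k(x,u)\le-\bar a\ \text{ whenever } x_k=\pm1. \tag{1}$$

- It is *damped* if $m=1$ and $f$ is nonincreasing in $x$. The dependence on $u$ is arbitrary.
- It is *signed* if $f_k$ is nondecreasing in $x_{k'}$ for $k'\ne k$, and there are signs $\sigma_0,\dots,\sigma_q\in\{\pm1\}$, depending on $f$, such that $\sigma_\ell f$ is nondecreasing in $u_\ell$. The node may be multistable. ∎

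A *network* is a system

$$\dot x_i=f_i\big(x_i,v_i,x_{J(i,1)},\dots,x_{J(i,q)}\big)+w_i,\qquad i=1,\dots,n. \tag{2}$$

Port $\ell$ of node $i$ reads the *source* $J(i,\ell)\in\{0,\dots,n\}$. We set $x_0\equiv0$, so source $0$ marks an unused port. A port with $J(i,\ell)=j\ge1$ is a *link* from $j$ to $i$.

The disturbances are arbitrary piecewise continuous signals with $v_i(t)\in Q$ and $|w_i(t)|\le a$, where $0\le a\le\bar a$. By (1), solutions stay in $Q^n$. Let $R(a)$ be the set of states reachable from $0$ at some time. Let $H_i(a)$ be the smallest box containing the projection of $R(a)$ onto node $i$.

For a box $E=E_1\times\dots\times E_n\subseteq Q^n$, put $E_0=\{0\}$ and $U_i=Q\times E_{J(i,1)}\times\dots\times E_{J(i,q)}$. The *embedding system* is

$$\begin{aligned}
\tfrac{d}{dt}\underline E_{i,k}&=\min\{f_{i,k}(y,u):y\in E_i,\ y_k=\underline E_{i,k},\ u\in U_i\}-a,\\
\tfrac{d}{dt}\overline E_{i,k}&=\max\{f_{i,k}(y,u):y\in E_i,\ y_k=\overline E_{i,k},\ u\in U_i\}+a.
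\end{aligned}\tag{3}$$

This is the deterministic embedding system of [1] for the decomposition function of [2], with the ports treated as separate arguments. Its flow preserves inclusion and encloses the solutions of (2).

**Definition 2.** Let $I,I_1,\dots,I_q\in\mathcal B$. The box $I$ *traps* $(f,a,I_1,\dots,I_q)$ if, for all $k$ and all $u\in Q\times I_1\times\dots\times I_q$, we have $f_k(\cdot,u)+a\le0$ on the $k$th upper face of $I$ and $f_k(\cdot,u)-a\ge0$ on the $k$th lower face. ∎

The box $Q$ always traps. The intersection of two trapping boxes traps, because each of its faces lies in the corresponding face of one of them. Limits of trapping boxes also trap. Hence there is a smallest trapping box, denoted $G_f^a(I_1,\dots,I_q)$. It is nondecreasing in $a$ and in each $I_\ell$.

By the same argument, there is a smallest box $B(a)=\prod_iB_i(a)$ in which every $B_i(a)$ traps $f_i$, $a$ and the boxes of its sources. By [1, Thm. 1] it is robustly forward invariant, so

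$$R(a)\subseteq B(a). \tag{4}$$

One simulation of (3) computes $B(a)$. Indeed, the trajectory from $\{0\}$ always contains the solution $x\equiv0$, so it expands with time. It stays in $B(a)$ and therefore converges to an equilibrium, which equals $B(a)$ by minimality.

**Lemma 1.**

1. If $E_i\in\mathcal B$ and $G^a_{f_i}(E_{J(i,1)},\dots,E_{J(i,q)})\subseteq E_i$ for all $i$, then $B_i(a)\subseteq E_i$ for all $i$.
2. If $0\le a<b\le\bar a$ and $0<\Lambda\eta\le b-a$, then $G_f^a+[-\eta,\eta]^m\subseteq G_f^b$ at every argument.

*Proof.* Part 1. The box $E_i'=G^a_{f_i}(E_{J(i,1)},\dots,E_{J(i,q)})$ still traps when the source boxes $E_j$ are replaced by the smaller boxes $E_j'$. Thus $B_i(a)\subseteq E_i'\subseteq E_i$.

Part 2. Let $I$ be a value of $G_f^b$. Apply the trapping condition with $u=0$ at the point whose $k$th coordinate is $\overline I_k$ and whose other coordinates vanish. This gives $\Lambda\overline I_k\ge b$, so $\overline I_k\ge\eta$. Similarly $\underline I_k\le-\eta$.

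Hence $I'=[\underline I+\eta\mathbf 1,\overline I-\eta\mathbf 1]$ belongs to $\mathcal B$. Each point of a face of $I'$ is within $\eta$ of the corresponding face of $I$. So $I'$ traps with bound $a$, and it contains the value of $G^a_f$. ∎

## IV. Inner Bounds from Tree-Like Neighborhoods

Propagating boxes along the links gives the iteration

$$I_i^0(a)=\{0\},\qquad I_i^{r+1}(a)=G^a_{f_i}\big(I^r_{J(i,1)}(a),\dots,I^r_{J(i,q)}(a)\big), \tag{5}$$

with $I_0^r(a)=\{0\}$. These boxes increase with $r$ and lie in $B_i(a)$. We now show that they are reachable where the network looks like a tree.

**Definition 3.** A set $S$ of nodes is *tree-like to depth $D$* if distinct walks of length at most $D$, starting in $S$ and following links backward, end at distinct nodes. The *depth* of such an end node is the length of its walk. ∎

**Proposition 1.** Let $0\le a<b\le\bar a$. There is an integer $\kappa$, depending only on $m$, $\Lambda$ and $b-a$, with the following property. Suppose that all nodes are damped or all are signed, and that $S$ is tree-like to depth $\kappa r$, where $r\ge1$. For each $i\in S$, choose a coordinate $k(i)$ and a value $y_i$ in the $k(i)$th side of $I_i^r(a)$. Then some $x\in R(b)$ has $x_{i,k(i)}=y_i$ for all $i\in S$.

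*Proof.* Put $\delta=(b-a)/2$ and $\tau=2m/\delta$. First isolate the forest of nodes of depth less than $r$, replacing the states at depth $r$ by $0$. We steer this forest to the chosen values at time $r\tau$, using $|w_j|\le a+\delta$.

*Part 1: damped nodes.* Let $z\in[\alpha,\beta]=G_f^a(I_1,\dots,I_q)$ and $U=Q\times I_1\times\dots\times I_q$. We claim that

$$f(z,u)+w=0\quad\text{for some }u\in U,\ |w|\le a. \tag{6}$$

By symmetry assume $z\ge0$. Then $f(z,0)-a\le0$. Also $\max_Uf(z,\cdot)+a\ge0$. Otherwise $z>0$, and $[\alpha,z']$ would trap for some $z'<z$, contradicting minimality. Since $U\times[-a,a]$ is connected, (6) follows.

Starting from the targets $y_i$, use (6) to assign a target $z_j\in I_j^{r-s}(a)$ to each node $j$ of depth $s$. The sources of $j$ receive the targets $u_1,\dots,u_q$. Unused ports and nodes of depth $r$ automatically receive $0$.

Leave a node $j$ of depth $s<r$ undisturbed until time $(r-1-s)\tau$. By induction, its sources rest at their targets from then on. Now apply $v_j=u_0$ and $w_j=w-\delta\operatorname{sign}(x_j-z_j)$. Since $f_j$ is nonincreasing in $x_j$, the distance $|x_j-z_j|$ decreases at rate at least $\delta$. It reaches $0$ within time $\tau$, and $w_j=w$ then keeps it there.

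*Part 2: signed nodes.* Give each $i\in S$ a sign $\epsilon_i$ with $\epsilon_iy_i\ge0$. Give the source at port $\ell$ of node $j$ the sign $\sigma_\ell\epsilon_j$, where $\sigma_\ell$ belongs to $f_j$. Apply $v_j=\sigma_0\epsilon_j\mathbf 1$ and $w_j=(a+\delta)\epsilon_j\mathbf 1$.

In the variables $\epsilon_jx_j$, the forest is a cooperative system whose vector field is nonnegative at $0$. Hence every $\epsilon_jx_j(t)$ is nondecreasing [14, Ch. 3, Prop. 2.1].

We claim that, from time $(r-s)\tau$ on, a node $j$ of depth $s$ lies above the upper corner of $I_j^{r-s}(a)$ if $\epsilon_j=1$, and below its lower corner if $\epsilon_j=-1$. This is trivial for $s=r$. Assume it for the sources of $j$, and by symmetry let $\epsilon_j=1$.

During $[(r-s-1)\tau,(r-s)\tau]$, the sum of the coordinates of $x_j$ increases by at most $m$. So $\dot x_j(t^*)\preceq\delta\mathbf 1$ at some time $t^*$ in this interval. By the induction hypothesis and the sign conditions,

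$$f_j(x_j(t^*),u)+a\mathbf 1\preceq0\quad\text{for all }u\in Q\times\textstyle\prod_\ell I^{r-s-1}_{J(j,\ell)}(a).$$

By cooperativity and (1), the box $[-\mathbf 1,x_j(t^*)]$ traps. It therefore contains $I_j^{r-s}(a)$, which proves the claim.

Thus $x_{i,k(i)}$ passes through $y_i$ at some time $t_i\le r\tau$. An undisturbed tree rests at $0$, so we may delay the disturbances on the tree of $i$ by $r\tau-t_i$. All values are then attained at time $r\tau$.

*Part 3: the full network.* Prescribe the trajectories just constructed on the forest. Let all other nodes evolve from $0$ according to (2), with no disturbances. Let $M_s(t)$ be the largest $|x_j(t)|$ among nodes of depth between $r$ and $s$, or $0$ if there are none.

For $r\le s<\kappa r$ we have $M_s(t)\le\Lambda\int_0^tM_{s+1}$, and $M_{\kappa r}\le1$. With $N=(\kappa-1)r$, it follows for $t\le r\tau$ that

$$M_r(t)\le\frac{(\Lambda t)^N}{N!}\le\Big(\frac{e\Lambda\tau}{\kappa-1}\Big)^N\le\frac\delta\Lambda,$$

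provided $\kappa$ is large enough. So the true states at depth $r$ alter the forest equations by at most $\delta$. Cancel this alteration through the disturbances at depth $r-1$. The result is a solution of (2) with $|w_j|\le a+2\delta=b$. ∎

## V. Monotone Iterations on Random Networks

Proposition 1 covers about $\log n$ rounds of (5), whereas $B(a)$ accounts for all rounds. In this section we show that the later rounds change very little once the boxes are restricted to a finite set.

Let $L$ be a finite partially ordered set with least element $0$, and let $g$ be a random nondecreasing map $L^q\to L$. Let $g_1,\dots,g_n$ be copies of $g$, and let each $J(i,\ell)$ have the law

$$\lambda(0)=1-p,\qquad\lambda(j)=p/n\quad(1\le j\le n), \tag{7}$$

with all these variables independent. Set $X_i^0=X_0^t=0$ and

$$X_i^{t+1}=g_i\big(X^t_{J(i,1)},\dots,X^t_{J(i,q)}\big). \tag{8}$$

The sequence $X^t$ increases to a fixed point $X^\infty$.

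For a law $\mu$ on $L$, define

$$\Psi(\mu)=(1-p)\delta_0+p\operatorname{Law}g(Y_1,\dots,Y_q),$$

where the $Y_\ell$ have law $\mu$ and are independent of each other and of $g$. The laws $\nu_0=\delta_0$, $\nu_{t+1}=\Psi(\nu_t)$ increase in the stochastic order. Their limit $\nu=\nu(p)$ is the least fixed point of $\Psi$, and it is stochastically nondecreasing in $p$.

Being the least fixed point is a first-order condition built from polynomial inequalities. So $p\mapsto\nu(p)$ is semialgebraic, and hence differentiable outside a finite set [15]. *For the three lemmas below, fix a point $p\in(0,1)$ of differentiability.*

Let $L'$ consist of the elements lying below a point in the support of some $\nu_t$. Since the $\nu_t$ increase, $L'$ is closed under every map $g$ of positive probability, and each element of $L'$ lies below a point in the support of $\nu$. The iteration (8) never leaves $L'$, so we assume $L=L'$. We also assume $|L|>1$, since otherwise nothing changes.

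Let $Y_1,\dots,Y_q$ be independent with law $\nu$, and let $Y^{\ell\leftarrow y}$ be this tuple with its $\ell$th entry replaced by $y$. For functions $\psi$ with $\psi(0)=0$, define

$$A\psi(y)=p\sum_{\ell=1}^q\mathbb E\big[\psi(g(Y^{\ell\leftarrow y}))-\psi(g(Y^{\ell\leftarrow0}))\big].$$

On measures of total mass zero, the derivative of $\Psi$ at $\nu$ is the adjoint of $A$.

**Lemma 2.** There are a strictly increasing $\varphi:L\to\mathbb R$ with $\varphi(0)=0$ and a constant $\rho_0\in(0,1)$ such that

$$A\varphi(z)-A\varphi(y)\le\rho_0\big(\varphi(z)-\varphi(y)\big)\quad\text{for all }y\le z. \tag{9}$$

Fix $\rho\in(\rho_0,1)$. If laws $\mu_t$ satisfy $\mu_0=\delta_0$ and $\|\mu_{t+1}-\Psi(\mu_t)\|\le\varepsilon$ for $t<T$, then

$$\|\mu_t-\nu\|\le C(\rho^t+\varepsilon)\quad\text{for }t\le T, \tag{10}$$

with $C$ independent of $\varepsilon$ and $T$.

*Proof.* Let $\mathcal C$ be the cone of nondecreasing functions vanishing at $0$. The operator $A$ preserves $\mathcal C$. For $\psi\in\mathcal C$, differentiate the identity $\langle\nu,\psi\rangle=p\,\mathbb E\psi(g(Y))$ with respect to $p$. Since $\nu'$ has total mass zero,

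$$\langle\nu',\psi\rangle=p^{-1}\langle\nu,\psi\rangle+\langle\nu',A\psi\rangle.$$

The pairing with $\nu'$ is nonnegative on $\mathcal C$. Iterating therefore gives

$$\sum_{k\ge0}\langle\nu,A^k\psi\rangle\le p\langle\nu',\psi\rangle<\infty.$$

Choose $\psi\in\mathcal C$ strictly increasing, and put $\varphi=\sum_{k\ge0}A^k\psi$. The sum is finite on the support of $\nu$, and hence on $L$ by monotonicity. It is strictly increasing, and $A\varphi=\varphi-\psi$. Since $L$ is finite, (9) follows.

If $\chi(0)=0$, then $C\varphi\pm\chi\in\mathcal C$ for large $C$. So (9) gives $|A^k\chi|\le CA^k\varphi\le C\rho_0^k\varphi$, and the spectral radius of $A$ is at most $\rho_0$. In a suitable norm, $\Psi$ therefore reduces the distance to $\nu$ by the factor $\rho$ on a ball around $\nu$.

The sequence $\nu_t$ enters the concentric ball of half the radius at a fixed time. If $\varepsilon$ is small, $\mu_t$ is in the full ball at that time and stays there, which gives (10). For the remaining $\varepsilon$, enlarge $C$. ∎

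From now on $n$ is large and $T=\lceil\log^2n\rceil$. A *history* is a nondecreasing sequence $h=(h^0,\dots,h^T)$ in $L$ with $h^0=0$. There are at most $(T+2)^{|L|}=\tilde O(1)$ histories. A map $g$ acts on $q$-tuples of histories as in (8), with a delay of one step.

A *pinning* prescribes fixed histories for a fixed set of at most $T$ nodes. In the pinned iteration these nodes follow their prescriptions and the others follow (8). Given the network, let $\mu$ be the law of the history of a node drawn from $\lambda$. This random measure does not depend on the maps or ports of the pinned nodes.

**Lemma 3.** Let $t_1=\lfloor\log n/(6\log2q)\rfloor$. There is a deterministic law $\bar\mu$ on histories that are constant from time $t_1$ on, with final value distributed as $\nu_{t_1}$, such that the following holds. For each pinning, with probability at least $1-\exp(-n^{1/10})$,

$$\mu\{h:h^t\ne h^T\}\le C(\rho^t+n^{-1/3})\quad\text{for all }t\le T, \tag{11}$$

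$$\|\mu-\bar\mu\|\le n^{-c}. \tag{12}$$

The constants and $\bar\mu$ do not depend on the pinning.

*Proof.* Let $\mu_{\le t}$ be the law of the history up to time $t$, and let $\mu_t$ be its last marginal. Let $\mathcal F_t$ be generated by the maps $g_i$ and the histories seen at all ports up to time $t$. These data determine all node histories up to time $t+1$.

Fix such data. A wiring produces them exactly when every port reads a node whose history up to time $t$ is the one recorded at that port. This follows by induction on time. Consequently, given $\mathcal F_t$, the sources $J(i,\ell)$ are independent, and each has the law $\lambda$ conditioned on the recorded history.

Let $N_t$ be the empirical law, over $i$, of the tuple formed by $g_i$ and the $q$ port histories of $i$ up to time $t$. Put $\bar N_t=\operatorname{Law}(g)\otimes\mu_{\le t}^{\otimes q}$. Let $P_t$ be the Markov kernel that extends the $q$ histories independently by one step, using the conditional probabilities of $\mu_{\le t+1}$. This kernel is $\mathcal F_t$-measurable, and

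$$\bar N_{t+1}=\bar N_tP_t,\qquad\mathbb E[N_{t+1}\mid\mathcal F_t]=N_tP_t.$$

Given $\mathcal F_t$, the measure $N_{t+1}$ is an average of $n$ independent point masses. By Hoeffding's inequality, each entry of $N_{t+1}-N_tP_t$ has absolute value at most $n^{-2/5}$, except with probability $2\exp(-2n^{1/5})$. The same holds for $N_0-\bar N_0$. There are $\tilde O(1)$ entries and times, and Markov kernels do not increase $\ell^1$ distances. So, with the stated probability, $\|N_t-\bar N_t\|=\tilde O(n^{-2/5})$ for all $t<T$.

Extend $\Psi$ to laws of histories by the same formula. The history of an unpinned node is obtained by applying its map to its port histories. Hence

$$\|\mu_{\le t+1}-\Psi(\mu_{\le t})\|\le\tilde O(n^{-2/5})+2T/n\le n^{-1/3}. \tag{13}$$

Taking last marginals gives (10) with $\varepsilon=n^{-1/3}$. Histories are nondecreasing and $\varphi$ is strictly increasing, so the left side of (11) is at most $C\langle\mu_T-\mu_t,\varphi\rangle$. This proves (11).

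Define $\bar\mu$ by running the history recursion $\Psi$ without errors until time $t_1$ and then continuing each history as a constant. Since $\Psi$ is $q$-Lipschitz, (13) gives

$$\|\mu_{\le t_1}-\bar\mu_{\le t_1}\|\le(2q)^{t_1}n^{-1/3}\le n^{-1/6}.$$

Together with (11) at $t=t_1$, this proves (12). ∎

Node $i$ *changes* at time $t$ if $X_i^t\ne X_i^{t-1}$ in the unpinned iteration. A *chain* is a sequence of distinct nodes, each joined to the next by a link, that change at consecutive times in $[T/2,T]$.

**Lemma 4.** Let $1\le s\le4$, $0\le s'\le5$ and $N\le T$. Consider families of $s$ disjoint chains with $N$ nodes in total, together with $s'$ further distinct links, each running from one of these nodes to the first node of one of the chains. The expected number of such families is at most $\tilde O(n^{s-s'}\rho^N)+n^{-2}$.

*Proof.* There are $\tilde O(1)$ choices for the lengths and starting times of the chains and for the positions and ports of the further links. There are at most $n^N$ choices for the nodes. Fix all these choices. Also fix the ports of the $N-s$ chain links, and fix histories for the $N$ nodes that change at the required times.

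If these are the true histories, then the true iteration equals the iteration with these nodes pinned. Condition on the maps and ports of all other nodes. This determines the pinned iteration and its measure $\mu$. The maps and ports of the pinned nodes remain independent, with their original laws. Each of the $N-s+s'$ specified links therefore has probability $p/n$.

Consider a chain node with history $h'$ whose predecessor has history $h$ and is read at port $\ell$. Its other ports see independent histories with law $\mu$, and its map must produce $h'$. If (12) holds, the probability of this is at most

$$K_\ell(h,h')=\mathbb P\big(g(Y^{\ell\leftarrow h})=h'\big)+qn^{-c},$$

where now $Y_1,\dots,Y_q$ are independent histories with law $\bar\mu$. These requirements are independent for different nodes. We drop the corresponding requirement for the first node of each chain.

Put $\Delta_t(h)=\varphi(h^t)-\varphi(h^{t-1})$, which is either $0$ or lies in $[1/C,C]$. Suppose that $T/2\le t<T$ and $\Delta_t(h)>0$. Each $Y_\ell$ takes the same value at times $t-1$ and $t$, and this value has law $\nu_{t_1}\to\nu$. By (9), for large $n$,

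$$p\sum_{\ell,h'}K_\ell(h,h')\Delta_{t+1}(h')=A\varphi(h^t)-A\varphi(h^{t-1})+o(1)\le\rho\,\Delta_t(h).$$

Apply this inequality backward along a chain with $k$ links. The sum over its ports and histories of the product of the factors $pK_\ell$ is $\tilde O(\rho^k)$. The total contribution is thus $\tilde O(n^Nn^{-(N-s+s')}\rho^{N-s})$.

Finally, there are only $\exp(O(\log^3n))$ choices altogether. So failures of (12) contribute at most $\exp(O(\log^3n)-n^{1/10})\le n^{-2}$. ∎

**Theorem 1.** Let $L$ be a finite partially ordered set with a least element, and let $g:L^q\to L$ be a random nondecreasing map. For all but finitely many $p\in(0,1)$, there are $C$ and $\rho<1$ such that the iteration (7)–(8) satisfies

$$\mathbb P(X_i^t\ne X_i^\infty)\le C(\rho^t+n^{-1/3})\quad\text{for all }n,\ i,\ t.$$

*Proof.* We may assume that $n$ is large. With no pinned nodes, symmetry gives $\mathbb E\,\mu\{h^t\ne h^T\}=p\,\mathbb P(X_i^t\ne X_i^T)$. By (11), it suffices to show that $X^T=X^\infty$ except with probability $\tilde O(1/n)$.

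If $X^T\ne X^\infty$, some node changes at time $T$. A node that changes at time $t\ge2$ has a source that changes at time $t-1$. So there is a walk along links, indexed by $\lceil T/2\rceil\le t\le T$, whose node at time $t$ changes at time $t$. A node changes fewer than $|L|$ times, so the walk visits at least $T/(2|L|)$ distinct nodes.

Call a maximal stretch of first visits a *run*. Every run is a chain. Call a step *closing* if it enters a previously visited node through a previously unused link. The step after a run is closing, because no link out of the last node of the run has yet been used.

Suppose that there is at most one closing step. Then there are at most two runs, so some chain has at least $T/(4|L|)$ nodes. By Lemma 4 with $s=1$ and $s'=0$, this has probability $\tilde O(n\rho^{T/(4|L|)}+n^{-2})=\tilde O(n^{-2})$.

Otherwise, stop the walk just after its second closing step. It then has at most two runs, some number $N$ of nodes, and exactly $N+1$ distinct links. Cut the runs just before each node entered by a closing step. This yields $s\le4$ chains containing $N-s$ links. Each of the other $s+1$ links enters the first node of a chain. By Lemma 4 with $s'=s+1$, this has probability $\tilde O(1/n)$. ∎

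## VI. On Exactness of the Equilibrium Box

A *random network* has independent node functions $f_i$ with a common law $\mathcal P$, and independent sources with the law (7). The law $\mathcal P$ is any Borel probability law for the uniform norm, and it does not depend on $n$. The corners of $G_f^a$ are semicontinuous in $f$ and in the source boxes, so they are measurable.

We now combine the inner bound with Theorem 1 to obtain our main result.

**Theorem 2.** Let $\mathcal P$ be concentrated on damped node functions, or on signed node functions. There is a countable set $\mathcal N\subset(0,1)$ such that, for all $p\in(0,1)\setminus\mathcal N$ and all $0\le a<b\le\bar a$, there is a $c>0$ with the following property. For all large $n$, and every fixed set $S$ of at most $n^c$ state coordinates belonging to distinct nodes,

$$\pi_SR(a)\subseteq\pi_SB(a)\subseteq\pi_SR(b)$$

with probability at least $1-n^{-c}$.

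*Proof.* The first inclusion is (4). For the second, choose rationals $a\le a_1<a_2<b$. Choose $\eta$ with $1/\eta$ an integer and $\Lambda\eta\le a_2-a_1$.

Let $L$ be the finite set of boxes in $\mathcal B$ with corners in $(\eta\mathbb Z)^m$. Let $g_i:L^q\to L$ be $G^{a_1}_{f_i}$ rounded outward to $L$. This map is nondecreasing, and Lemma 1(2) gives $G^{a}_{f_i}\subseteq g_i\subseteq G^{a_2}_{f_i}$. By Lemma 1(1) and induction on $r$, the iteration (8) satisfies

$$B_i(a)\subseteq X_i^\infty,\qquad X_i^r\subseteq I_i^r(a_2). \tag{14}$$

Let $\mathcal N$ be the union of the exceptional sets of Theorem 1 over the countably many pairs $(a_1,\eta)$.

Take $\kappa$ from Proposition 1 for the pair $a_2<b$, and put

$$r=\Big\lfloor\frac{\log n}{10\kappa\log(q+1)}\Big\rfloor.$$

Let $c\le1/10$, and identify $S$ with its set of nodes. Exploring backward from $S$ to depth $\kappa r$ involves at most $|S|(q+1)^{\kappa r}\le n^{1/5}$ nodes and at most that many ports. Each port reads a previously seen node with probability at most $n^{-4/5}$. Thus $S$ is tree-like to depth $\kappa r$, except with probability $n^{-3/5}$.

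By Theorem 1, $X_i^r=X_i^\infty$ for all $i\in S$, except with probability $Cn^c(\rho^r+n^{-1/3})$. Since $r$ is proportional to $\log n$, the two failure probabilities sum to at most $n^{-c}$ when $c$ is small and $n$ is large.

Outside these events, (14) gives $B_i(a)\subseteq I_i^r(a_2)$ for all $i\in S$. Proposition 1 now gives $\pi_SB(a)\subseteq\pi_SR(b)$. ∎

We next compare the two sets at the same disturbance bound. Run (5) on the infinite $q$-ary tree, with independent node functions of law $\mathcal P$ and each link kept with probability $p$. The root boxes $Z^r(a)$ increase to a limit box $Z(a)$. Their laws satisfy

$$Z^0=\{0\},\qquad Z^{r+1}\overset{d}{=}G_f^a\big(\xi_1Z_1^r,\dots,\xi_qZ_q^r\big). \tag{15}$$

Here $f\sim\mathcal P$, the $\xi_\ell$ are Bernoulli$(p)$, the $Z^r_\ell$ are copies of $Z^r$, and all of these are independent.

**Corollary 1.** Let $\mathcal P$ and $p\notin\mathcal N$ be as in Theorem 2. For all but countably many $a\in(0,\bar a)$,

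$$\lim_{n\to\infty}\mathbb E\Big[\frac1n\sum_{i=1}^n\big(\operatorname{len}B_i(a)-\operatorname{len}H_i(a)\big)\Big]=0,$$

and both $B_1(a)$ and $H_1(a)$ converge in distribution to $Z(a)$.

*Proof.* The function $\zeta(a)=\mathbb E\operatorname{len}Z(a)$ is nondecreasing, so it has only countably many discontinuities. Let $a$ be a continuity point, and take $a^-<a<a^+$. For fixed $r$ and any bound $a'$, the exploration above shows that the law of $I_1^r(a')$ converges in total variation to that of $Z^r(a')$.

By Proposition 1, $I_1^r(a^-)\subseteq H_1(a)$ with probability tending to one. By (14) with $b=a^+$ and Theorem 1, $B_1(a)\subseteq I_1^r(a^+)$ except with probability $C(\rho^r+n^{-1/3})$. Letting $n\to\infty$ and then $r\to\infty$ gives

$$\zeta(a^-)\le\liminf_n\mathbb E\operatorname{len}H_1(a)\le\limsup_n\mathbb E\operatorname{len}B_1(a)\le\zeta(a^+).$$

Let $a^\pm\to a$. Both expectations tend to $\zeta(a)$, and symmetry gives the first claim.

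Both $H_1(a)$ and $I_1^r(a)$ lie in $B_1(a)$. For nested boxes, the difference of lengths bounds the distance between corners. Since $\mathbb E\operatorname{len}Z^r(a)\to\zeta(a)$, the second claim follows. ∎

**Remark 1.** Each node changes fewer than $|L|$ times in (8). Once the maps $g_i$ are tabulated, $X^\infty$ is found with $O(n)$ look-ups, by updating a node only when a source changes. One application of $G^a_{f_i}$ at each node then gives an invariant box with the guarantee of Theorem 2. ∎

## VII. Attractive Sets and Worst-Case Networks

Other equilibria of (3) give attractive sets [1, Thm. 1]. The next result shows that trajectories can stay near the corners of any such set for a long time.

**Proposition 2.** Suppose that all nodes are damped or all are signed. Let the box $E\subseteq Q^n$ be any equilibrium of (3), and let $S$ be tree-like to depth $D\ge1$. Choose $z_i\in\{\underline E_i,\overline E_i\}$ for each $i\in S$. Then (2) has a solution starting in $E$, with the same disturbance bound $a$, such that

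$$|x_i(t)-z_i|\le2^{1-D}\quad\text{for all }i\in S\text{ and }0\le t\le D/(2e\Lambda).$$

*Proof.* For a damped node $j$ and any $z\in E_j$, the equilibrium equations and damping give

$$\min_{U_j}f_j(z,\cdot)-a\le0\le\max_{U_j}f_j(z,\cdot)+a.$$

So $f_j(z,u)+w=0$ for some $u\in U_j$ and $|w|\le a$.

For a signed node, all maxima in (3) are attained at $y=\overline E_j$ and at one common $u$, whose entries are upper or lower corners. Thus $f_j(\overline E_j,u)+a\mathbf 1=0$, and similarly for $\underline E_j$.

In either case, we can extend the chosen values to states $z_j\in E_j$ down to depth $D$, so that constant admissible disturbances make the velocity zero at every depth less than $D$. Start there, with the other nodes anywhere in $E$.

Let $M_s(t)$ be the largest $|x_j(t)-z_j|$ at depth at most $s$. Then $M_s(t)\le\Lambda\int_0^tM_{s+1}$ for $s<D$, and $M_D\le2$. Hence $M_0(t)\le2(e\Lambda t/D)^D$. ∎

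In a random network, a given node is tree-like to a depth of order $\log n$ with high probability. At such a node, no box that is smaller by a fixed amount can absorb all trajectories from $E$ in a time independent of $n$.

Tree-likeness suffices for Proposition 2, but it does not suffice for Theorem 2.

**Proposition 3.** There are five signed node functions, with $m=1$, $q=2$ and $\bar a=1/16$, such that for each fixed $a\in(0,\bar a]$ it is NP-hard to distinguish the following two cases for networks built from them:

1. $x_1>1/4$ at some point of $R(a)$;
2. $|x_1|\le1/16$ throughout $R(\bar a)$.

This holds even when $1/2\in B_1(a)$ and every single node is tree-like to depth $\sqrt n$.

*Proof.* Let $\theta(u)=\min\{1/2,\max\{0,4u-1/2\}\}$. This function vanishes for $u\le1/8$ and equals $1/2$ for $u\ge1/4$. We use a *switch* $f=x(1-4x^2)$ and four *gates*

$$-x+\theta(\pm u_1),\qquad-x+\theta(\max\{u_1,u_2\}),\qquad-x+\theta(\min\{u_1,u_2\}).$$

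Given a CNF formula, take one switch for each variable. Build a tree of literal, OR and AND gates that evaluates the formula, with output node $1$.

If the formula is satisfiable, apply $w=\pm a$ to the switches according to a satisfying assignment, and leave the gates undisturbed. Every true gate then tends to $1/2$, which gives case 1.

For a switch, $f(1/8)=15/128>\bar a$. So a switch that reaches $1/8$ never falls below it, and symmetrically for $-1/8$. Given any trajectory, call a variable true if its switch ever exceeds $1/8$. By induction on the formula, each false gate obeys $\dot x=-x+w$ for all time, and so stays in $[-1/16,1/16]$. An unsatisfiable formula therefore gives case 2.

The box of each switch contains $[-1/2,1/2]$, so the box of every gate contains $1/2$. Finally, insert $D$ gates $-x+\theta(u_1)$ in series after each literal gate. This preserves the argument and makes every node tree-like to depth $D$. Taking $D$ to be a large multiple of the formula size gives $n\le D^2$. ∎

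## VIII. Case Study

Consider the recurrent neural network with node functions

$$f(x,u)=-x+\tanh\Big(\gamma\sum_{\ell=1}^q\sigma_\ell u_\ell\Big),$$

where $\gamma>0$, the signs $\sigma_\ell$ have any joint law, and $\bar a=1-\tanh(\gamma q)$. These nodes are both damped and signed.

First take $\gamma>1$ and the two-node loop

$$\dot x_1=-x_1+\tanh\gamma x_2+w_1,\qquad\dot x_2=-x_2-\tanh\gamma x_1+w_2.$$

The function $V=\sum_i\log\cosh\gamma x_i$ satisfies $\dot V=\gamma\sum_i(w_i-x_i)\tanh\gamma x_i$. So $R(a)$ shrinks to $\{0\}$ as $a\to0$. Yet for every $a>0$, the half-widths of $B(a)$ exceed the positive root of $\beta=\tanh\gamma\beta$. The box is conservative by an unbounded factor.

Now wire the same nodes at random, with $pq>1$. By (15), the half-width $\beta$ of $Z(a)$ satisfies

$$\beta\overset d=a+\tanh U,\qquad U=\gamma\sum_{\ell=1}^q\xi_\ell\beta_\ell.$$

For $p$ and $a$ as in Corollary 1, the mean half-width of the true reachable intervals tends to $z=\mathbb E\beta$, whatever the signs. Put $\theta_1=pq\gamma$ and $\theta_2=pq\gamma^2$.

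If $\theta_1<1$, then $z\le a/(1-\theta_1)$, so small disturbances have small effects.

Suppose that $\theta_1>1$. Lowering $\gamma$ only lowers $z$, so for a lower bound we may assume $\theta_2<1<\theta_1$. Write $\|\cdot\|_2$ for the root mean square. Since $a\le z$,

$$\|\beta\|_2\le z+\|U\|_2,\qquad\|U\|_2\le\sqrt{\theta_2}\,\|\beta\|_2+\theta_1z.$$

Hence $\|U\|_2\le Kz$, with $K=(\theta_1+\sqrt{\theta_2})/(1-\sqrt{\theta_2})$. The inequality $\tanh U\ge U-U^2/2$ now gives

$$z\ge2(\theta_1-1)/K^2\quad\text{for every }a>0.$$

Thus, as $n\to\infty$ with $a>0$ fixed and arbitrarily small, a positive fraction of the nodes can each be driven a distance of order one. The large box is an artifact of the method for the two-node loop, but it describes real trajectories of the random network.

## IX. Conclusion

For sparse random directed networks of damped or signed nodes, and outside countably many link densities, the equilibrium box of [1] loses less on typical coordinates than any fixed increase of the disturbance bound. One deterministic system of twice the dimension thus asymptotically determines reachable intervals that, for signed nodes, are NP-hard to approximate in the worst case.

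These results concern projections of the reachable set, and we do not claim that the full set is close to a box. They also leave open the exceptional densities, networks that mix the two node classes, and random networks with reciprocal links.
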